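# Uniform Sampling Is Admissible up to One Sample in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification with two arms. For Bernoulli rewards, Wang, Ariu and Proutiere (2024) showed that an algorithm matching the error exponent of uniform sampling on all instances cannot improve this exponent on any instance. Their result leaves room for a saving of $o(T)$ samples out of a budget $T$. We prove an exact counterpart, valid at every budget: an algorithm whose error probability never exceeds that of uniform sampling is never more accurate than uniform sampling with *one* more sample. The extra sample is necessary, since uniform sampling turns out to be admissible if and only if $T$ is odd or $T=2$. We then establish a robust version for every one-parameter exponential family. An algorithm that loses at most a factor $B$ against uniform sampling on four suitably chosen instances gains at most a factor polynomial in $B$ on a given instance. This contains the theorem of Wang et al. and refines its precision from factors $e^{o(T)}$ to constant factors.

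## 1. Introduction

We consider Fixed-Budget Best-Arm Identification (FB-BAI) with two arms, or A/B testing. Unless stated otherwise, rewards are Bernoulli, and their unknown means lie in $\Lambda=\{\boldsymbol\mu\in(0,1)^2:\mu_1\ne\mu_2\}$. An algorithm with budget $T$ pulls one arm in each of $T$ rounds and then returns an arm $\hat\imath$. Its choices may depend on $T$, on past rewards and on a random seed. Its error probability is
$$p_{\boldsymbol\mu,T}=\mathbb P_{\boldsymbol\mu}[\hat\imath\ne\arg\max_k\mu_k].$$

The usual benchmark is uniform sampling, whose error probability we denote by $u_{\boldsymbol\mu,T}$. Qin (2022) asked whether an algorithm can improve on this benchmark somewhere without losing anywhere. Wang et al. (2024) showed that with two Bernoulli arms this is impossible at the level of error exponents. Imbens et al. (2025) later showed that it is possible with three or more Gaussian arms.

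An exponent does not register factors such as $1/T$ or $e^{-\sqrt T}$, and it says nothing about any particular budget. Two questions therefore remain for two arms.

*Question 1.* At a given budget, how many samples can an algorithm save if it is never less accurate than uniform sampling?

*Question 2.* Can it gain an unbounded factor in error probability on some instance, while losing only a bounded factor on each of the others?

**Contributions.**

(a) The answer to Question 1 is at most one sample, for every budget and every instance (Theorem 2.3). We show that such an algorithm must be *majority-following* and *impartial* (Theorem 3.3), and we prove a non-asymptotic lower bound for this class (Theorem 4.1).

(b) This answer is sharp. For every even $T\ge4$, an explicit algorithm is never worse than uniform sampling and is strictly better whenever $\mu_1+\mu_2\ne1$. It gains the full value of the extra sample as successes become rare. At all other budgets uniform sampling is admissible (Theorem 2.4).

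(c) The answer to Question 2 is negative in every one-parameter exponential family. This follows from a finite-budget trade-off involving at most five instances (Theorem 2.5).

## 2. Preliminaries and Main Results

We first describe the error probability of uniform sampling and then state our results.

### 2.1 Performance of Uniform Sampling

A success of arm 1 or a failure of arm 2 is called a *vote for arm 1*. Any other observation is a *vote for arm 2*. Uniform sampling alternates between the arms, starting from one chosen by a fair coin. It returns the arm with more votes and breaks a tie by a fair coin. For $T\ge2$, the returned arm always has the highest empirical mean, so the votes only specify how ties between empirical means are handled.

Let $\Delta=|\mu_1-\mu_2|$, $P=\mu_1\mu_2$ and $Q=(1-\mu_1)(1-\mu_2)$, so that $Q-P=1-\mu_1-\mu_2$. Define
$$a=\frac{\sqrt P}{\sqrt P+\sqrt Q},\qquad \theta=(\sqrt P+\sqrt Q)^2<1,\qquad t_n=\sum_{s=0}^n\binom ns^2P^sQ^{n-s}. \tag{1}$$
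The log-odds of $a$ is the average of those of $\mu_1$ and $\mu_2$. The number $t_n$ is the probability of a tied vote after $n$ pulls of each arm.

**Lemma 2.1.** *For all $n\ge0$, $\;u_{\boldsymbol\mu,2n+1}=u_{\boldsymbol\mu,2n+2}=u_{\boldsymbol\mu,2n}-\frac\Delta2t_n$.*

Identities of this kind are classical (see Section 7.2), and Appendix B gives a proof. The error exponent of uniform sampling is $g=-\frac12\log\theta$, that is, $u_{\boldsymbol\mu,T}=e^{-gT+o(T)}$ (Glynn and Juneja, 2004). Theorem 2.2 of Wang et al. (2024) can thus be written as
$$\big(\forall\boldsymbol\mu:\ p_{\boldsymbol\mu,T}\le e^{o(T)}u_{\boldsymbol\mu,T}\big)\ \Longrightarrow\ \big(\forall\boldsymbol\mu:\ p_{\boldsymbol\mu,T}\ge e^{-o(T)}u_{\boldsymbol\mu,T}\big). \tag{2}$$

### 2.2 Main Results

**Definition 2.2.** An algorithm with budget $T$ *dominates uniform sampling* if $p_{\boldsymbol\mu,T}\le u_{\boldsymbol\mu,T}$ for all $\boldsymbol\mu\in\Lambda$. Uniform sampling is *admissible* at budget $T$ if every such algorithm has $p_{\boldsymbol\mu,T}=u_{\boldsymbol\mu,T}$ for all $\boldsymbol\mu\in\Lambda$.

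**Theorem 2.3.** *Let $T\ge1$. If an algorithm with budget $T$ dominates uniform sampling, then*
$$\forall\boldsymbol\mu\in\Lambda,\qquad u_{\boldsymbol\mu,T+1}\le p_{\boldsymbol\mu,T}\le u_{\boldsymbol\mu,T}.$$

The next theorem shows that the extra sample cannot be removed, or even replaced by a fixed fraction of a sample.

**Theorem 2.4.** *Uniform sampling is admissible at budget $T$ if and only if $T$ is odd or $T=2$. For even $T\ge4$, Algorithm 1 of Section 5 dominates uniform sampling and satisfies:*

*(i) $p_{\boldsymbol\mu,T}<u_{\boldsymbol\mu,T}$ whenever $\mu_1+\mu_2\neq1$;*

*(ii) $(u_{\boldsymbol\mu,T}-p_{\boldsymbol\mu,T})/(u_{\boldsymbol\mu,T}-u_{\boldsymbol\mu,T+1})\to1$ as $\boldsymbol\mu\to(0,0)$;*

*(iii) $p_{\boldsymbol\mu,T}/u_{\boldsymbol\mu,T}\to1-|1-2a|(1-\theta)$ as $T\to\infty$ along even budgets.*

Theorem 2.3 draws a stronger conclusion than (2) from a stronger hypothesis. Our last result only needs approximate domination on finitely many instances.

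It applies to any *one-parameter exponential family*. Rewards then have densities $e^{\xi x-\phi(\xi)}$ with respect to a measure on $\mathbb R$ that is not concentrated at a point, and $\xi$ ranges over an open interval. In this setting, $\Lambda$ is the set of pairs of distinct means, and uniform sampling returns an arm with the highest empirical mean, with any tie-breaking rule.

**Theorem 2.5.** *Fix a one-parameter exponential family and $\boldsymbol\mu\in\Lambda$. There exist a set $\mathcal W\subset\Lambda$ of at most four instances and constants $c,\kappa,\eta,T_0>0$ with the following property. For every $T\ge T_0$, every algorithm with budget $T$ and every $B\in[1,e^{\eta T}]$,*
$$\big(\forall\boldsymbol\nu\in\mathcal W:\ p_{\boldsymbol\nu,T}\le B\,u_{\boldsymbol\nu,T}\big)\ \Longrightarrow\ p_{\boldsymbol\mu,T}\ge c\,B^{-\kappa}\,u_{\boldsymbol\mu,T}.$$

Taking $B=\max\{1,\max_{\boldsymbol\nu\in\mathcal W}p_{\boldsymbol\nu,T}/u_{\boldsymbol\nu,T}\}$ gives the following corollary, in which the $O$, $\Theta$ and $o$ terms may depend on the instance.

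**Corollary 2.6.** *Consider any one-parameter exponential family.*

*(i) If $p_{\boldsymbol\mu,T}=O(u_{\boldsymbol\mu,T})$ for all $\boldsymbol\mu$, then $p_{\boldsymbol\mu,T}=\Theta(u_{\boldsymbol\mu,T})$ for all $\boldsymbol\mu$.*

*(ii) Let $b_T\to\infty$ with $b_T\le T$. If $p_{\boldsymbol\mu,T}\le e^{o(b_T)}u_{\boldsymbol\mu,T}$ for all $\boldsymbol\mu$, then $p_{\boldsymbol\mu,T}\ge e^{-o(b_T)}u_{\boldsymbol\mu,T}$ for all $\boldsymbol\mu$.*

Statement (2) is the Bernoulli case of (ii) with $b_T=T$. Constant factors are the finest precision possible: by Theorem 2.4(iii), part (ii) fails for $b_T=1$.

### 2.3 Notation

We use the reward-stack model (Lattimore and Szepesvári, 2020, Chapter 4). Each arm carries an infinite i.i.d. sequence of rewards, and its $i$-th pull reveals the $i$-th entry. The two stacks and the seed are independent. We write $N_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds, and $\mathcal F_t$ for the $\sigma$-algebra generated by the seed and these rounds.

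## 3. Majority-Following and Impartial Algorithms

This section identifies two properties that domination forces on an algorithm.

**Definition 3.1.** An algorithm with budget $T$ is *majority-following* if, almost surely, it returns the arm with more than $T/2$ votes whenever there is such an arm.

**Definition 3.2.** An algorithm is *impartial* if $\mathbb P_{(x,x)}[\hat\imath=1]=1/2$ for all $x\in(0,1)$.

Uniform sampling has both properties, the second by symmetry.

**Theorem 3.3.** *An algorithm that dominates uniform sampling is majority-following and impartial.*

*Proof.* The probability of a given history and answer equals the likelihood of the observed rewards times a coefficient that does not depend on $\boldsymbol\mu$. Hence null events are the same under all instances, and $\mathbb P_{\boldsymbol\mu}[\hat\imath=1]$ is a polynomial in $\boldsymbol\mu$ of degree at most $T$.

*Majority.* Suppose that some history with $j<T/2$ votes for arm 2, followed by the answer 2, has a coefficient $c>0$. Under $\boldsymbol\mu=(1-\varepsilon,\varepsilon)$, each pull is a vote for arm 2 with probability $\varepsilon$, whichever arm is pulled. For $\varepsilon<1/2$ we get
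$$p_{\boldsymbol\mu,T}\ge c\,\varepsilon^j(1-\varepsilon)^{T-j},\qquad u_{\boldsymbol\mu,T}\le2^T\varepsilon^{T/2}.$$
This contradicts domination as $\varepsilon\to0$. The argument for the other arm is symmetric.

*Impartiality.* The polynomial $\mathbb P_{\boldsymbol\mu}[\hat\imath=1]$ is at least that of uniform sampling when $\mu_1>\mu_2$, and at most that of uniform sampling when $\mu_1<\mu_2$. By continuity, the two agree when $\mu_1=\mu_2$. ∎

## 4. Error Probability of Majority-Following and Impartial Algorithms

We now prove a lower bound for this class. Together with Theorem 3.3, it gives Theorem 2.3.

**Theorem 4.1.** *If an algorithm with budget $T$ is majority-following and impartial, then $p_{\boldsymbol\mu,T}\ge u_{\boldsymbol\mu,T+1}$ for all $\boldsymbol\mu\in\Lambda$.*

We view the algorithm as a test between $\boldsymbol\mu$ and $(a,a)$ and weight its two errors, as in the Neyman–Pearson lemma. With the right weight, moving the allocation one pull further from balance never helps, even when the move is decided adaptively.

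*Proof.* Assume without loss of generality that $\mu_1>\mu_2$, and let $n=\lfloor T/2\rfloor$. By Lemma 2.1, $u_{\boldsymbol\mu,T+1}=u_{\boldsymbol\mu,2n+1}$.

*Step 1: a weighted risk.* Take $a$ and $\theta$ from (1), and write $q=1-a$ and $\mathbb P_0=\mathbb P_{(a,a)}$. Let $w>1$ be the odds of $\mu_1$ divided by the odds of $a$, and set
$$m_1=q+aw,\qquad m_2=a+qw,\qquad r=m_2/m_1.$$
Pulls of arms 1 and 2 are votes for arm 1 with respective probabilities $a$ and $q$ under $\mathbb P_0$. Under $\mathbb P_{\boldsymbol\mu}$, these probabilities are $\mu_1=aw/m_1$ and $1-\mu_2=qw/m_2$. In particular, $\theta=w/(m_1m_2)$.

Data consisting of $i$ rewards of arm 1 and $j$ rewards of arm 2, with $V$ votes for arm 1, therefore have likelihood ratio $d\mathbb P_{\boldsymbol\mu}/d\mathbb P_0=w^Vm_1^{-i}m_2^{-j}$. We call this ratio divided by $\theta^{n+1}$ the *weight* of the data. If $\ell$ is the weight of the data observed by the algorithm, its risk is defined as
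$$\mathcal R:=\theta^{-(n+1)}p_{\boldsymbol\mu,T}+\mathbb P_0[\hat\imath=1]=\mathbb E_0\big[\ell\,\mathbf 1\{\hat\imath=2\}+\mathbf 1\{\hat\imath=1\}\big]. \tag{3}$$

*Step 2: reduction to the allocation.* For $-n\le k\le n$, let $\mathcal D_k$ consist of the first $n+k$ entries of stack 1 and the first $n-k$ entries of stack 2. Let $V_k$ be its number of votes for arm 1, and $\ell_k$ its weight. When $V_k=n$, the weight equals $z_k:=r^k/\theta$. Define
$$e_k=q+\frac{az_k}{m_2},\qquad e_k'=a+\frac{qz_k}{m_1},\qquad \rho_k=\min\{1,z_k,e_k,e_k'\},$$
$$G_k=\ell_k\mathbf 1\{V_k<n\}+\mathbf 1\{V_k>n\}+\rho_k\mathbf 1\{V_k=n\}.$$
After $2n$ rounds the algorithm has observed $\mathcal D_J$, where $J=N_1(2n)-n$. Consider the conditional expectation, given $\mathcal F_{2n}$, of the integrand in (3).

- If $V_J<n$, the answer is 2 and the conditional expectation is $\ell_J$.
- If $V_J>n$, the answer is 1 and the conditional expectation is 1.
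- If $V_J=n$ and $T=2n$, it is $1$ or $z_J$.
- If $V_J=n$ and $T=2n+1$, the last vote decides. The conditional expectation is $e_J$ if arm 2 is pulled last, and $e'_J$ if arm 1 is.

Therefore $\mathcal R\ge\mathbb E_0[G_J]$.

*Step 3: imbalance does not help.* We use the following proposition, proved in Appendix A.

**Proposition 4.2.** *We have $\rho_0=e_0=e_0'$. For every $k\ge1$,*
$$a(z_k-\rho_k)\le q(z_{k-1}-\rho_{k-1}), \tag{4}$$
$$q(1-\rho_k)\le a(1-\rho_{k-1}). \tag{5}$$
*The same inequalities hold with $a$ and $q$ exchanged and the indices $k,k-1$ replaced by $-k,-k+1$.*

Write
$$G_J=G_0+\sum_{k=1}^n\mathbf 1\{J\ge k\}(G_k-G_{k-1})+\sum_{k=1}^n\mathbf 1\{J\le-k\}(G_{-k}-G_{-k+1}). \tag{6}$$
Fix $1\le k\le n$. The data sets $\mathcal D_k$ and $\mathcal D_{k-1}$ share $n+k-1$ entries of stack 1 and $n-k$ entries of stack 2. Let $V'$ and $\ell'$ be the number of votes for arm 1 and the weight of this common part. Let $\mathcal G$ be the $\sigma$-algebra generated by the common part and the seed.

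We claim that $\{J\ge k\}\in\mathcal G$. In the first $2n$ rounds, the algorithm requests exactly one of two entries: entry $n+k$ of stack 1, or entry $n-k+1$ of stack 2. It requests the former if and only if $J\ge k$. Until that request it has seen only entries of the common part, which proves the claim.

The set $\mathcal D_k$ adds one independent reward of arm 1 to the common part, while $\mathcal D_{k-1}$ adds one of arm 2. In both cases the weight has conditional mean $\ell'$. This gives:

| | $\mathbb E_0[G_k\mid\mathcal G]$ | $\mathbb E_0[G_{k-1}\mid\mathcal G]$ |
|---|---|---|
| $V'\le n-2$ | $\ell'$ | $\ell'$ |
| $V'=n-1$ | $\ell'-a(z_k-\rho_k)$ | $\ell'-q(z_{k-1}-\rho_{k-1})$ |
| $V'=n$ | $1-q(1-\rho_k)$ | $1-a(1-\rho_{k-1})$ |
| $V'\ge n+1$ | $1$ | $1$ |

By (4) and (5), $\mathbb E_0[G_k-G_{k-1}\mid\mathcal G]\ge0$. Every term of the first sum in (6) thus has nonnegative mean. The second sum is handled in the same way, with the roles of the two stacks, and hence of $a$ and $q$, exchanged. We obtain $\mathcal R\ge\mathbb E_0[G_0]$.

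*Step 4: conclusion.* Uniform sampling with budget $2n+1$ has $J=0$. Since $\rho_0=e_0=e_0'$, Step 2 shows that its risk is exactly $\mathbb E_0[G_0]$. Both algorithms are impartial, so
$$\theta^{-(n+1)}p_{\boldsymbol\mu,T}+\tfrac12\ \ge\ \theta^{-(n+1)}u_{\boldsymbol\mu,2n+1}+\tfrac12 .$$
This is the desired inequality. ∎

## 5. Even Budgets

By Lemma 2.1, the last pull of uniform sampling brings no benefit when $T$ is even. We now put that pull to use.

### 5.1 An Algorithm That Dominates Uniform Sampling

**Algorithm 1** (budget $T=2n+2$, $n\ge1$).

1. Pull each arm $n$ times. If one arm has more successes, return it. The last two pulls are then irrelevant.
2. Otherwise both arms have $s$ successes. Choose an arm $I$ by a fair coin and pull it twice.
3. Return $I$ in the following cases, and the other arm otherwise:
   - $s<n/2$ and at least one of the two new rewards is a success;
   - $s>n/2$ and both new rewards are successes;
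   - $s=n/2$ and the first new reward is a success.

### 5.2 Proof of Theorem 2.4

*Even $T\ge4$.* Assume $\mu_1>\mu_2$. Given a tie at $s$, Algorithm 1 is correct with probability
$$\begin{aligned}
\tfrac12\big[1-(1-\mu_1)^2+(1-\mu_2)^2\big]&=\tfrac12+\tfrac\Delta2\big(1+(Q-P)\big)&&\text{if }s<n/2,\\
\tfrac12\big[\mu_1^2+1-\mu_2^2\big]&=\tfrac12+\tfrac\Delta2\big(1-(Q-P)\big)&&\text{if }s>n/2,
\end{aligned}$$
and $\frac12+\frac\Delta2$ if $s=n/2$. Breaking the tie by a coin would give error probability $u_{\boldsymbol\mu,2n}$. Lemma 2.1 therefore yields
$$u_{\boldsymbol\mu,T}-p_{\boldsymbol\mu,T}=\frac\Delta2(Q-P)\sum_{s=0}^n\operatorname{sign}(n-2s)\binom ns^2P^sQ^{n-s}. \tag{7}$$
Pairing $s$ with $n-s$, the right-hand side becomes
$$\frac\Delta2\sum_{s<n/2}\binom ns^2(PQ)^s\,(Q-P)\,(Q^{n-2s}-P^{n-2s}).$$
This is nonnegative, and it is positive when $P\ne Q$. Domination and (i) follow.

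As $\boldsymbol\mu\to(0,0)$, we have $P\to0$ and $Q\to1$. Both (7) and $u_{\boldsymbol\mu,T}-u_{\boldsymbol\mu,T+1}=\frac\Delta2t_{n+1}$ are then equivalent to $\Delta/2$, which proves (ii).

For (iii), we may assume $a\neq1/2$, since otherwise (7) vanishes. Let $f_j$ be the probability mass function of the Binomial$(j,a)$ law. Because $P=\theta a^2$ and $Q=\theta(1-a)^2$, we have $t_j=\theta^jv_j$, where
$$v_j=\sum_sf_j(s)^2\sim\big(4\pi a(1-a)j\big)^{-1/2}$$
by the local limit theorem. Lemma 2.1 and $u_{\boldsymbol\mu,T}\to0$ give
$$u_{\boldsymbol\mu,T}=\frac\Delta2\sum_{j\ge n+1}t_j\sim\frac\Delta2\cdot\frac{\theta^{n+1}v_n}{1-\theta}.$$
The right-hand side of (7) equals $\frac\Delta2\theta^{n+1}(1-2a)\sum_s\operatorname{sign}(n-2s)f_n(s)^2$. By Hoeffding's inequality, the values of $s$ with $\operatorname{sign}(n-2s)\ne\operatorname{sign}(1-2a)$ have exponentially small total mass. So (7) is equivalent to $\frac\Delta2\theta^{n+1}|1-2a|v_n$, and (iii) follows.

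*Odd $T$.* Here $u_{\boldsymbol\mu,T+1}=u_{\boldsymbol\mu,T}$, so Theorem 2.3 gives admissibility.

*$T=2$.* Consider a dominating algorithm. Its probability of answering 1, minus that of uniform sampling, is a polynomial of degree at most 2 that vanishes on the diagonal. Hence $u_{\boldsymbol\mu,2}-p_{\boldsymbol\mu,2}=\Delta\,A(\boldsymbol\mu)$ for an affine function $A$.

Theorem 2.3 and Lemma 2.1 give $0\le A\le(P+Q)/2$ on $\Lambda$, and by continuity on $[0,1]^2$. Thus $A$ vanishes at $(1,0)$ and $(0,1)$, and therefore at $(\frac12,\frac12)$. A nonnegative affine function with an interior zero is identically zero. ∎

## 6. Approximate Domination in Exponential Families

This section proves Theorem 2.5. Approximate domination does not force the majority rule, so a different argument is needed. We stop the algorithm once its imbalance is large compared with its remaining budget. If the evidence is nearly tied at that time and many rounds remain, then either answer is costly on one of four instances.

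### 6.1 A Curve of Instances

Assume $\mu_1>\mu_2$, and write the natural parameters of $\boldsymbol\mu$ as $(\alpha+\delta,\alpha-\delta)$ with $\delta>0$. For $|s|\le\delta$, let $\mathbb P_s$, $p_{s,T}$ and $u_{s,T}$ refer to the instance with natural parameters $(\alpha+s,\alpha-s)$. Arm 1 is best when $s>0$, and arm 2 is best when $s<0$. Set $a=\phi'(\alpha)$ and
$$\psi(s)=\phi(\alpha+s)-\phi(\alpha)-sa,\qquad g(s)=\frac{\psi(s)+\psi(-s)}2,\qquad h(s)=\frac{\psi(s)-\psi(-s)}2 .$$
The function $g$ is even and positive away from 0, and $h$ is odd. As $s\to0$,
$$g(s)\sim\phi''(\alpha)s^2/2,\qquad h(s)=O(|s|^3). \tag{8}$$
Let $S_k(i)$ be the sum of the first $i$ entries of stack $k$, minus $ia$. Put
$$Z_t=S_1(N_1(t))-S_2(N_2(t)),\qquad D_t=N_1(t)-N_2(t).$$
For any stopping time $\tau\le T$,
$$\frac{d\mathbb P_s}{d\mathbb P_0}\Big|_{\mathcal F_\tau}=\exp\big(sZ_\tau-h(s)D_\tau-\tau g(s)\big). \tag{9}$$
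The next two lemmas are proved in Appendix B.

**Lemma 6.1.** *For each $0<|s|\le\delta$, there is $C$ such that $u_{s,T}\le Ce^{-Tg(s)}/\sqrt T$ for all $T\ge2$.*

**Lemma 6.2.** *For each $\zeta>0$, there is $C_0$ such that, for all large $n$,*
$$\mathbb P_0\Big[\forall i,j\ge0:\ |S_1(i)-S_2(j)|\le C_0+\zeta\big(|i-n|+|j-n|\big)\Big]\ge\frac1{2\sqrt n}.$$

### 6.2 Proof of Theorem 2.5

All constants below depend only on the family and on $\boldsymbol\mu$.

*Step 1: the four instances.* Let $H<\infty$ be the largest Kullback–Leibler divergence between two reward distributions with natural parameters in $[\alpha-\delta,\alpha+\delta]$. We distinguish two cases.

- *Asymmetric case:* $h(b)\ne0$ for some $b\in(0,\delta]$. Choose $M\ge1$ with $M|h(b)|\ge2H+2$. By (8), we can then choose $\varepsilon\in(0,\delta]$ with $M|h(\varepsilon)|\le g(\varepsilon)/2$.
- *Symmetric case:* $h\equiv0$ on $[-\delta,\delta]$. Take $M=1$ and $b=\varepsilon=\delta/2$.

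Let $\mathcal W$ consist of the instances indexed by $W=\{\pm b,\pm\varepsilon\}$. Fix $\zeta>0$ such that $\varepsilon\zeta M\le g(\varepsilon)/4$ and $b\zeta M\le1$, and take $C_0$ from Lemma 6.2.

*Step 2: a stopping time.* Let $m\in\{1,\dots,T\}$, to be chosen later. In the symmetric case let $\tau=T-m$. In the asymmetric case let
$$\tau=\min\{t\ge0:\ t=T-m\ \text{ or }\ |D_t|\ge M(T-t)\}.$$
The remaining budget is $R=T-\tau\ge m$. In the asymmetric case, either $\tau=0$ or $|D_{\tau-1}|<M(R+1)$, so that $|D_\tau|\le MR+M+1$. In both cases we therefore have
$$|h(s)D_\tau|\le|h(s)|\,(MR+M+1)\qquad\text{for }|s|\le\delta. \tag{10}$$

Let $C_1=C_0+\zeta(M+2)$ and $\Gamma=\{|Z_\tau|\le C_1+\zeta MR\}$. We claim that for large $T$, whatever the algorithm and $m$,
$$\mathbb P_0[\Gamma]\ge\frac1{2\sqrt T}. \tag{11}$$
Put $n=\lfloor T/2\rfloor$. In the asymmetric case,
$$|N_1(\tau)-n|+|N_2(\tau)-n|\le\max\{R,|D_\tau|\}+1\le MR+M+2,$$
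so $\Gamma$ contains the event of Lemma 6.2.

In the symmetric case, a centered reward has an even moment generating function near 0 under $\mathbb P_0$, so its law is symmetric. The increments of $Z_t$ are then i.i.d. whichever arms are pulled. Thus $Z_\tau$ has the law of $S_1(i)-S_2(j)$ with $i=\lceil\tau/2\rceil$ and $j=\lfloor\tau/2\rfloor$. Since $|i-n|+|j-n|\le R+1$, Lemma 6.2 again gives (11).

*Step 3: a pointwise bound.* For $s\ne0$, let $\pi_s$ be the conditional error probability under $\mathbb P_s$ given $\mathcal F_\tau$, and define
$$Y_s=\pi_s\exp\big(sZ_\tau-h(s)D_\tau+Rg(s)\big).$$
By (9), $\mathbb E_0[Y_s]=e^{Tg(s)}p_{s,T}$. The laws $\mathbb P_s$ are equivalent on $\mathcal F_T$, so they share the same null events there. On $\Gamma$, one of three situations occurs. In each of them, $c_1>0$ denotes a sufficiently small constant.

**(A) $\pi_s\ge1/2$ for some $s\in\{\pm\varepsilon\}$.** By (10) and the choice of $\varepsilon$ and $\zeta$,
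$$Y_s\ge\tfrac12\exp\Big(-\varepsilon C_1-|h(\varepsilon)|(M+1)+R\big[g(\varepsilon)-\varepsilon\zeta M-M|h(\varepsilon)|\big]\Big)\ge c_1e^{mg(\varepsilon)/4}.$$

Suppose now that (A) fails. Then $\mathbb P_\varepsilon[\hat\imath=1\mid\mathcal F_\tau]\ge\frac12$ and $\mathbb P_{-\varepsilon}[\hat\imath=2\mid\mathcal F_\tau]\ge\frac12$. Given $s\neq0$, take $s'\in\{\pm\varepsilon\}$ of the opposite sign. The answer that is wrong under $\mathbb P_s$ has conditional probability $x\ge\frac12$ under $\mathbb P_{s'}$.

By the chain rule, the divergence between the two conditional laws of the last $R$ rounds is at most $HR$. Let $d$ denote the binary Kullback–Leibler divergence. Data processing, used as in Garivier et al. (2019), gives $HR\ge d(x,\pi_s)\ge\frac12\log(1/\pi_s)-\log2$. Hence
$$\pi_s\ge\tfrac14e^{-2HR}\qquad\text{for }s\in W\cup\{\delta\}. \tag{12}$$

**(B) Situation (A) fails and $R>m$.** We are then in the asymmetric case, and $|D_\tau|\ge MR$. Since $h$ is odd, some $s\in\{\pm b\}$ satisfies $-h(s)D_\tau=|h(b)||D_\tau|\ge(2H+2)R$. By (12),
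$$Y_s\ge\tfrac14\exp\big(-bC_1-R+(2H+2)R-2HR\big)\ge c_1e^{m}.$$

**(C) Situation (A) fails and $R=m$.** By (10) and (12), $Y_\delta\ge c_1e^{-C_2m}$, where $C_2=\delta\zeta M+|h(\delta)|M+2H$.

With $\eta_0=\min\{1,g(\varepsilon)/4\}$, we have shown that almost surely
$$e^{C_2m}Y_\delta+e^{-\eta_0m}\sum_{s\in W}Y_s\ \ge\ c_1\mathbf 1_\Gamma. \tag{13}$$

*Step 4: conclusion.* Let $C_3\ge c_1$ be a constant for which Lemma 6.1 holds on $W\cup\{\delta\}$. Suppose that $p_{s,T}\le Bu_{s,T}$ for all $s\in W$. Taking expectations in (13) and using (11), we get
$$e^{C_2m}e^{Tg(\delta)}p_{\boldsymbol\mu,T}+\frac{4BC_3e^{-\eta_0m}}{\sqrt T}\ \ge\ \frac{c_1}{2\sqrt T}.$$
Choose $m=\lceil\eta_0^{-1}\log(16BC_3/c_1)\rceil\ge1$. With $\eta=\eta_0/2$, we have $m\le T$ for all $B\le e^{\eta T}$ once $T$ is large. The second term on the left is then at most $c_1/(4\sqrt T)$, and so
$$p_{\boldsymbol\mu,T}\ge\frac{c_1}4\,e^{-C_2m}\,\frac{e^{-Tg(\delta)}}{\sqrt T}\ge\frac{c_1}{4C_3}\,e^{-C_2m}\,u_{\boldsymbol\mu,T}.$$
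This is the claimed bound, with $\kappa=C_2/\eta_0$. ∎

## 7. Related Work and Discussion

We first compare our results with those on error exponents, and then with finite-sample results.

### 7.1 Fixed-Budget Best-Arm Identification

Glynn and Juneja (2004) computed the exponents of static allocations. Kaufmann et al. (2016) showed that with two arms, no consistent algorithm exceeds the exponent of the best static allocation, and that this bound is attained for Gaussian arms with known variances. Degenne (2023) proved that no algorithm attains it on all two-armed Bernoulli instances. Goldberger (2026) proved that the best static exponent cannot be matched on all instances with three or more arms, in any one-parameter exponential family. With three or more Gaussian arms of equal variance, Imbens et al. (2025) improve the exponent of uniform sampling on every instance. The restriction of Theorem 2.5 to two arms is therefore necessary.

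### 7.2 A/B Testing

The closest work is Wang et al. (2024). We borrow two ideas from it: first deriving structural properties of any algorithm that competes with uniform sampling, and changing measure towards the diagonal instance $(a,a)$. Their proof controls expected sampling proportions in a double limit, which does not detect imbalances of order $o(T)$. The decomposition (6) and the stopping time of Section 6 are what allow us to handle such imbalances. Wang et al. also conjectured that the optimality of uniform sampling extends to one-parameter exponential families. Corollary 2.6 confirms this in the sense of (2).

Qin (2022) also asked for a class of algorithms in which one member is optimal on all instances. For odd $T$, Theorem 4.1 provides a non-asymptotic example: uniform sampling minimizes the error probability on every instance among majority-following and impartial algorithms.

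Bechhofer and Kulkarni (1982) and Jennison (1983) showed that curtailed procedures using at most $n$ observations per arm can reproduce the accuracy of the balanced design. Lemma 2.1 belongs to this line of work. Such a cap on each arm excludes the unbalanced allocations that Theorem 4.1 has to control. Schlag (2006) and Stoye (2009) obtained exact minimax-regret results for two treatments, and Schlag also used the equivalence between an odd budget and the next even one. Their results concern the worst instance, whereas ours compare algorithms on each instance. Prefactors for static allocations follow from the tilting method of Bahadur and Rao (1960), which we use in Lemma 6.1; see also Shi et al. (2024).

## 8. Conclusion

With two Bernoulli arms, an algorithm that never loses to uniform sampling saves at most one sample, and a strict improvement exists exactly at even budgets $T\ge4$. In every one-parameter exponential family, bounded losses allow only bounded gains. The constants in Theorem 2.5 depend on the instance and have not been optimized. We do not know whether the one-sample bound extends to all exponential families.

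## Appendix A. Proof of Proposition 4.2

Exchanging $a$ and $q$ exchanges $m_1$ with $m_2$, $z_k$ with $z_{-k}$, and $e_k$ with $e'_{-k}$. It is therefore enough to treat nonnegative indices, for arbitrary $a\in(0,1)$ and $w>1$. Direct computation gives
$$m_2-m_1=(q-a)(w-1),\qquad qm_1-am_2=q-a,\qquad qm_2-am_1=w(q-a). \tag{14}$$
By the first identity, $r-1$ has the sign of $q-a$. Hence
$$(q-a)(r^j-1)\ge0\qquad\text{for all }j\ge0. \tag{15}$$
Let $y_k=r^km_1/w$. Then $z_k=m_2y_k$ and $z_{k-1}=m_1y_k$, and
$$1-e_k=a(1-y_k),\qquad z_k-e_k=q(wy_k-1),\qquad e_k'-e_k=(q-a)(r^k-1). \tag{16}$$
By (15) and (16), $\rho_k=\min\{1,z_k,e_k\}$ for $k\ge0$. Since $1<m_1<w$, we have $1/w<y_0<1$, and (16) gives $\rho_0=e_0=e_0'$.

Now let $k\ge1$. The right-hand sides of (4) and (5) are nonnegative. They can only decrease if $\rho_{k-1}$ is replaced by $1$, $z_{k-1}$ or $e_{k-1}$. We consider three cases.

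**Case 1: $\rho_k=e_k$.** By (14), (15) and (16),
$$q(z_{k-1}-e_{k-1})-a(z_k-e_k)=q(q-a)(r^{k-1}-1)\ge0,$$
$$a(1-e_{k-1})-q(1-e_k)=a(q-a)(r^{k-1}-1)\ge0.$$
These give (4) and (5).

**Case 2: $\rho_k=1<e_k$.** The left-hand side of (5) is zero. By (16), $y_k>1>y_0$, so $r>1$ and $q>a$. Then (4) follows from
$$q(z_{k-1}-1)-a(z_k-1)=(q-a)(y_k-1)>0.$$

**Case 3: $\rho_k=z_k<e_k$.** The left-hand side of (4) is zero. By (16), $wy_k<1<wy_0$, so $r<1$ and $q<a$. Then (5) follows from
$$a(1-z_{k-1})-q(1-z_k)=(q-a)(wy_k-1)>0 .$$
The three cases are exhaustive. ∎

## Appendix B. Technical Lemmas

**Proof of Lemma 2.1.** Assume $\mu_1>\mu_2$. Round $2n+1$ affects the answer only if the first $2n$ votes are tied, which has probability $t_n$. Its vote goes to arm 1 with probability $\frac12(\mu_1+1-\mu_2)=\frac12+\frac\Delta2$. Hence $u_{\boldsymbol\mu,2n+1}=u_{\boldsymbol\mu,2n}-\frac\Delta2t_n$.

If the first $2n+2$ votes are not tied, their leader also leads after $2n+1$ votes. If they are tied, both arms have the same number $s$ of successes, and arm 1 led one round earlier if and only if the last vote went to arm 2. The last pull is equally likely to be of either arm. By exchangeability, given $s$, the last vote goes to arm 2 with probability $\frac12(1-\frac s{n+1})+\frac12\cdot\frac s{n+1}=\frac12$. The answers at budgets $2n+1$ and $2n+2$ therefore have the same law. ∎

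The remaining proofs use the Berry–Esseen theorem. For i.i.d. variables with positive variance and finite third moment, it states that the distribution function of the standardized sum of $n$ terms is uniformly within $O(n^{-1/2})$ of the standard normal one. It provides constants $C_4$ and $v$ such that
$$\sup_x\mathbb P_0\big[x\le S_k(n)\le x+1\big]\le C_4/\sqrt n\qquad\text{for all }n\ge1, \tag{17}$$
$$\mathbb P_0\big[|S_1(n)-S_2(n)|\le v\big]\ge1/\sqrt n\qquad\text{for all large }n. \tag{18}$$
For (18), note that the normal approximation is equivalent to $v/\sqrt{\pi n\phi''(\alpha)}$, while the error bound does not depend on $v$. It suffices to take $v$ large.

**Proof of Lemma 6.1.** By symmetry, let $s>0$. Condition on the starting arm, so that $N_k=N_k(T)$ is fixed, $N_k\ge T/3$ and $|D_T|\le1$. An error implies $S_1(N_1)/N_1\le S_2(N_2)/N_2$, that is, $Z_T\le y:=D_TS_2(N_2)/N_2$. By (9), the error probability is at most
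$$e^{|h(s)|-Tg(s)}\,\mathbb E_0\big[e^{sZ_T}\mathbf 1\{Z_T\le y\}\big].$$
Condition on stack 2, cut $(-\infty,y]$ into unit intervals and apply (17). The expectation is then at most
$$\frac{C_4\,\mathbb E_0[e^{sy}]}{(1-e^{-s})\sqrt{N_1}}.$$
Finally, Jensen's inequality gives $\mathbb E_0[e^{sy}]\le e^{\psi(sD_T)}\le e^{\max\{\psi(s),\psi(-s)\}}$. ∎

**Proof of Lemma 6.2.** Let $E$ be the event in (18). For $y>0$ and $k\in\{1,2\}$, define
$$F_k=\big\{\exists i\ge0:\ |S_k(i)-S_k(n)|>y+\zeta|i-n|\big\}.$$
Treating $i\ge n$ and $i\le n$ separately, and reversing time in the second case, we get
$$\mathbb P_0[F_k]\le2\,\mathbb P_0\Big[\sup_{j\ge0}\big(|S_k(j)|-\zeta j\big)>y\Big].$$
The supremum is almost surely finite by the strong law of large numbers. Hence $\mathbb P_0[F_k]\to0$ as $y\to\infty$, uniformly in $n$.

The event $F_k$ depends on stack $k$ only. Conditioning on that stack and applying (17) to the other one gives
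$$\mathbb P_0[E\cap F_k]\le(2v+1)\,C_4\,\mathbb P_0[F_k]/\sqrt n.$$
Choose $y$, independently of $n$, so that this is at most $1/(4\sqrt n)$. For large $n$, the event $E\setminus(F_1\cup F_2)$ then has probability at least $1/(2\sqrt n)$. On this event, the triangle inequality gives the required bound with $C_0=v+2y$. ∎
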